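\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\x}{\bm{x}}
\newcommand{\PP}{\textnormal{P}}
\newcommand{\EE}{\textnormal{E}}
\newcommand{\Px}{\textnormal{P}_{\bm{x}}}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{PAC Multi-Step Safety Certification from One-Step Samples: Optimal Margins and Horizons under a Coverage Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{PAC Multi-Step Safety Certification from One-Step Samples}
\institute{}
\maketitle

\begin{abstract}
We ask how far into the future one-step data can certify the safety of a black-box stochastic system. The data are $N$ independent states with $M$ independent successors each. We assume no continuity, only that trajectories visit no set more than $\kappa$ times as often as the sampling distribution does. A procedure has margin $\varepsilon$ if, with high confidence, it accepts all valid stochastic barrier certificates in a given finite family, and the $T$-step bound of every accepted certificate holds within $\varepsilon$ on a $1-\alpha$ fraction of the states. For $N$ at least a fixed polynomial in the other parameters, we show that the optimal margin, in the worst case over certificates, is
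\[
\min\Big\{1,\ \ln^2\!\frac{\kappa}{\alpha}\,\Big(\sqrt{\frac{T}{ML^{3}}}+\frac{T}{ML}\Big)\Big\},
\qquad L=\min\{M,\ln N\},
\]
up to absolute constants. For fixed $\kappa$, $\alpha$ and small margin, the longest certifiable horizon therefore has order $M\min\{M,\ln N\}$. Monotone procedures, which include scenario programs on sample averages, cannot pass horizon $O(M)$. For one-step certification with a constant threshold and unlimited states, we determine exactly what each $M$ can certify.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A stochastic barrier certificate reduces a statement about trajectories to a statement about single transitions. Suppose that a nonnegative function $h$ is at least one on unsafe states, and that its expectation grows by at most $\lambda$ per step. Then the probability of becoming unsafe within $T$ steps from $\x$ is at most $h(\x)+\lambda T$ \cite{kushner,prajna}. This reduction is attractive for black-box systems, because the one-step inequality can be tested on sampled transitions.

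Wu et al.\ \cite{wu25} did so without knowing the dynamics, the disturbance distribution or a Lipschitz constant. They sample $N$ states and $M$ disturbances per state, and obtain Probably Approximately Correct (PAC) guarantees for one step from most states. They suggest applying the guarantee again at each step \cite[Remark 1]{wu25}. They also discuss the benefit of taking $M>1$, and propose better concentration inequalities as future work \cite[Remark 4]{wu25}. Two questions remain: over how many steps can such data certify safety, and what does each further disturbance sample buy?

We answer both questions under a coverage condition, which prevents trajectories from concentrating on sets that are almost never sampled. Some such condition is needed already for two steps (Example~\ref{ex:coverage}). Under it, the certifiable horizon is governed mainly by $M$. Additional states help only through $\ln N$, and stop improving the order once $\ln N$ exceeds $M$.

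Our contributions are the following.
\begin{enumerate}
\item Under coverage, and for $N$ at least a fixed polynomial in the other parameters, we determine the worst-case loss in the $T$-step barrier bound up to absolute constants, jointly in $T$, $M$, $N$, the coverage constant and the fraction of excluded states (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For a fixed small loss, $\Theta(\sqrt T)$ successors per state are necessary and sufficient when states are unlimited. When $N$ is a large fixed power of $T$, the answer is $\Theta(T/\ln T)$.
\item We show that monotone procedures are limited to horizon $O(M)$ in the worst case, for every $N$ (Theorem~\ref{thm:monotone}). No retuning of the sample-average constraints of \cite{wu25} reaches the optimum.
\item We find the exact range of systems that can be certified in Problem~2 of \cite{wu25} for each $M$, in terms of their largest one-step risk and with unlimited states (Theorem~\ref{thm:exact}). This needs no coverage condition.
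\end{enumerate}
These are results about information. Our constants are large, and our procedure examines candidates one at a time. The lower bounds concern the sampling model of \cite{wu25}, and do not apply if transitions can be chained into trajectories.

\textbf{Related Work.} Data-driven certificates are surveyed in \cite{survey}. Multi-step guarantees have been obtained from Lipschitz constants \cite{salamati}, from known dynamics with an unknown disturbance distribution \cite{wu26a,wu26b}, and from samples of whole trajectories \cite{saver}. We use none of these.

Our coverage condition is a form of concentrability in offline reinforcement learning \cite{munos}. There, two successors per state allow a Bellman \emph{equation} to be tested \cite{baird}, while a single successor can be inadequate even under concentrability \cite{foster}. Distribution-free inference shows a similar contrast between single and repeated measurements \cite{barber,lee}. A barrier certificate satisfies only an \emph{inequality}, and we show that no constant $M$ is then enough. Our lower bounds hide a random subset of the state space, as in \cite{barber,foster}.

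Polynomial estimators and moment-matching lower bounds are established tools \cite{lepski}. The closest use of Chebyshev polynomials is by Wu and Yang \cite{wuyang}, and our term $T/(ML)$ has the same origin as their logarithmic gain in support size estimation. For polynomially large $N$, the law of a hidden Bernoulli parameter can be learned in Wasserstein distance at rate $(ML)^{-1/2}$ \cite{tian,vinayak}. Our one-step margin is smaller by a further factor $L$. We also borrow the total variance idea of \cite{azar} and the product statistics of \cite{betting}. To our knowledge, the optimal margin and horizon were not known before.

\textbf{Notations.} We write $1\{\cdot\}$ for an indicator, $u^+=\max\{u,0\}$, $\delta_p$ for a point mass at $p$, and $\mathrm{TV}$ for total variation distance. All functions and sets are Borel measurable.

\section{Preliminaries}
\label{sec:pre}
This section states the certification problem and recalls the facts about Chebyshev polynomials that we use.

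\subsection{Problem Statement}
The system is
\begin{equation}
\x(t+1)=\bm f(\x(t),\bm d(t)),
\end{equation}
with i.i.d.\ disturbances. Neither $\bm f$ nor the disturbance distribution is known. The safe set $\X\subset\mathbb R^n$ is compact with positive volume, and $\Px$ is uniform on $\X$. Our positive results hold for any $\Px$. The quantity of interest is
\[
V_T(\x)=\PP[\,\x(t)\notin\X\text{ for some }t\le T\mid \x(0)=\x\,].
\]

\begin{definition}
A \emph{candidate} is a pair $(h,\lambda)$ with $h:\mathbb R^n\to[0,1]$, $h=1$ outside $\X$, and $\lambda\in[0,1]$. It is \emph{valid} if $\EE_{\bm d}[h(\bm f(\x,\bm d))]\le h(\x)+\lambda$ for all $\x\in\X$.
\end{definition}
A valid candidate satisfies $V_T\le h+\lambda T$. Requiring $h\le1$ loses nothing, since replacing $h$ by $\min\{h,1\}$ preserves the one-step inequality.

\begin{assumption}[Coverage]
\label{as:cov}
When $\x(0)\sim\Px$, every $\mathbb A\subseteq\X$ satisfies
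\[
\sum_{t=0}^{T-1}\PP[\,\x(0),\dots,\x(t)\in\X,\ \x(t)\in\mathbb A\,]\le\kappa T\,\Px[\mathbb A].
\]
\end{assumption}
The assumption holds if transition densities relative to $\Px$ are at most $\kappa$. It holds for every $\kappa\ge1$ if each map $\bm f(\cdot,\bm d)$ preserves volume, or if $T=1$.

A \emph{procedure} is any randomized function of the one-to-many sample of \cite{wu25}:
\[
\mathbb S=\big\{\big(\x^{(i)},\{\bm f(\x^{(i)},\bm d^{(i,j)})\}_{j=1}^M\big)\big\}_{i=1}^N .
\]
Here $\x^{(i)}\sim\Px$, all states and disturbances are independent, and the disturbances themselves are not observed.

\begin{problem}[PAC Multi-Step Safety Certification]
\label{prob}
Let $\HH$ be a finite family of candidates. A procedure that accepts a subset of $\HH$ has \emph{margin} $\varepsilon$ if, for every system satisfying Assumption~\ref{as:cov}, each of the following holds with probability at least $1-\delta$ over $\mathbb S$.
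\begin{enumerate}
\item \emph{Soundness.} Every accepted candidate satisfies
\begin{equation}
\label{eq:goal}
\Px[\,V_T(\x)\le h(\x)+\lambda T+\varepsilon\,]\ge1-\alpha .
\end{equation}
\item \emph{Completeness.} Every valid candidate in $\HH$ is accepted.
\end{enumerate}
Find the smallest attainable margin.
\end{problem}
The margin is the price of checking a barrier on data instead of on a model. For $T=1$, \eqref{eq:goal} is the state-dependent guarantee in Problem~3 of \cite{wu25}.

Throughout, $0<\alpha\le1/16$, $0<\delta\le1/4$ and $\kappa\ge2$. When $T=1$, coverage is automatic and we set $\kappa=2$. We write
\begin{equation}
\label{eq:R}
\Lambda=\ln\frac\kappa\alpha,\qquad L=\min\{M,\ln N\},\qquad
R=\Lambda^2\Big(\sqrt{\frac{T}{ML^3}}+\frac{T}{ML}\Big).
\end{equation}
In particular $\Lambda\ge\ln32>3$.

\subsection{Chebyshev Polynomials}
For $\ell\ge1$, let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put
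\[
Q_\ell(u)=\mathcal T_\ell(\sqrt u)^2=\tfrac12\big(1+\mathcal T_\ell(2u-1)\big)=\sum_{i=0}^{\ell}c_iu^i .
\]
Then $0\le Q_\ell\le1$ on $[0,1]$. For $y\ge0$ we have $Q_\ell(1+y^2)=\cosh^2(\ell\arcsinh y)$. Thus $Q_\ell$ increases from one on $[1,\infty)$, and
\begin{equation}
\label{eq:growth}
\tfrac14e^{2\ell\arcsinh y}\le Q_\ell(1+y^2)\le e^{2\ell y}.
\end{equation}
All roots of $Q_\ell$ are nonnegative, so its coefficients alternate in sign and $\sum_i|c_i|=|Q_\ell(-1)|\le6^\ell$. The following dual fact is classical.

\begin{proposition}
\label{prop:moments}
Let $I$ be a closed interval of length $w>0$, and let $b$ be a point at distance $\tau>0$ from $I$. There are finitely supported probability measures $\nu_0$ on $I$ and $\nu_1$ on $I\cup\{b\}$ with the same first $\ell$ moments and $\nu_1\{b\}=1/Q_\ell(1+\tau/w)$.
\end{proposition}
\begin{proof}
After an affine change, $I=[0,1]$ and $b=1+\tau/w$. Let $u_i=\cos^2(i\pi/2\ell)$ for $0\le i\le\ell$. Lagrange interpolation gives $P(b)=\sum_i(-1)^il_iP(u_i)$ with all $l_i>0$, for every polynomial $P$ of degree at most $\ell$. Hence the measures $\sum_{i\text{ even}}l_i\delta_{u_i}$ and $\delta_b+\sum_{i\text{ odd}}l_i\delta_{u_i}$ have the same mass and the same first $\ell$ moments. Since $Q_\ell(u_i)$ is one for even $i$ and zero for odd $i$, their mass is $Q_\ell(b)$. Normalize them. \qed
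\end{proof}

\section{PAC Safety Certification with the Optimal Margin}
\label{sec:upper}
Subsection~\ref{sub:reduce} identifies the one-step quantity that must be small. Subsection~\ref{sub:score} constructs a statistic that bounds it.

\subsection{From One Step to $T$ Steps}
\label{sub:reduce}
Fix a candidate and a state $\x\in\X$. Define the scaled increment and its first two moments:
\begin{equation}
\label{eq:xi}
\xi=\tfrac12\big(h(\bm f(\x,\bm d))-h(\x)-\lambda\big)\in[-1,1],\quad
\mu(\x)=\EE_{\bm d}[\xi],\quad s(\x)=\EE_{\bm d}[\xi^2].
\end{equation}
Validity means $\mu\le0$. A positive drift that is small relative to $s$ does little harm, because a bounded process has little variance to spend. The next lemma, proved in Appendix~\ref{app:drift}, makes this precise.

\begin{lemma}
\label{lem:drift}
Let $0\le\gamma\le1/2$, $\rho\ge0$, and $g=\mu\,1\{\mu>\gamma s+\rho\}$. Let $\zeta$ be the smaller of $T$ and the first exit time from $\X$. Then, for all $\x\in\X$,
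\[
V_T(\x)\le h(\x)+\lambda T+\frac\gamma2+2\rho T+2\,\EE\Big[\sum_{t<\zeta}g(\x(t))\ \Big|\ \x(0)=\x\Big].
\]
\end{lemma}
By coverage, it remains to bound the average of $g$ under $\Px$.

\subsection{PAC Safety Certification Based on Chebyshev Scores}
\label{sub:score}
The drifts that we must detect are too small to be seen at any single state. We therefore average, over states, an unbiased estimate of a polynomial in $\mu$. The polynomial lies in $[0,1]$ for $\mu\le0$ and grows quickly for $\mu>0$. Since it is never negative, good states cannot mask bad ones.

Let $K=\lfloor M/2\rfloor$, fix an integer $1\le\ell\le K$, and put $k=\lfloor K/\ell\rfloor$ and $B=e^{94\ell}$. Let $\xi_1,\dots,\xi_{2K}$ be the increments \eqref{eq:xi} observed at one state. For a scale $v\ge200\ell$, put $\theta=\sqrt{\ell/v}$ and
\begin{gather*}
Y=\sum_{i=0}^\ell c_i\prod_{j=1}^{ki}(1+\theta\xi_j),\\
W=1\Big\{\theta\sum_{j=1}^K\xi_j\ge40\ell\Big\},\qquad
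\Gamma=1\Big\{\sum_{j=K+1}^{2K}\xi_j^2\le2v\Big\}.
\end{gather*}
Let $\overline Y$ be $Y$ clipped to $[-B,B]$. The \emph{score at scale $v$} is
\[
S_v=\Gamma\,(\overline Y+4BW).
\]
The mean of $Y$ is $Q_\ell((1+\theta\mu)^k)$. Clipping distorts this mean only when $\mu$ or $s$ is large. The term $W$ handles large $\mu$, and $\Gamma$ switches the score off for large $s$.

\begin{lemma}
\label{lem:score}
Let $\omega(v)=\sqrt v/(K\ell^{3/2})$. For every distribution of $\xi$ on $[-1,1]$:
\begin{enumerate}
\item[(i)] $\EE[S_v]\ge-1$;
\item[(ii)] if $\mu\le0$, then $\EE[S_v]\le3$;
\item[(iii)] if $\mu>0$ and $Ks\le v$, then $\EE[S_v]\ge\frac18\min\big\{\exp\big(\frac12\sqrt{\mu/\omega(v)}\big),B\big\}-1$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:score} contains the proof. Since $s$ is unknown and varies with the state, the procedure combines all scales. If $R\ge1$, it accepts every candidate. Otherwise it sets
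\begin{equation}
\label{eq:proc}
\ell=\min\Big\{K,\Big\lceil\frac{\ln N}{400}\Big\rceil\Big\},\quad
v_0=\max\Big\{200\ell,\frac KT\Big\},\quad
S=\sum_{j=0}^{\lceil\log_4K\rceil}2^{-j}S_{4^jv_0},
\end{equation}
and accepts a candidate when the average of $S$ over the $N$ sampled states is at most $7$. The degree $\ell$ is limited by $M$, because products use up successors. It is also limited by $\ln N$, because the score has size $e^{O(\ell)}$. This is the origin of $L$.

\begin{theorem}[PAC Multi-Step Safety Certification]
\label{thm:upper}
There are absolute constants $C_0,C\ge1$ such that, if
\begin{equation}
\label{eq:N}
N\ge\Big(\frac{\kappa M}{\alpha}\ln\frac{|\HH|}{\delta}\Big)^{C_0},
\end{equation}
then this procedure solves Problem~\ref{prob} with margin $\min\{1,CR\}$.
\end{theorem}
We prove the theorem in Appendix~\ref{app:upper}.

\begin{remark}
The theorem also covers synthesis from the Bernstein template of \cite{wu25}. There, $h$ is a combination of $m$ nonnegative functions that sum to one on $\X$, with coefficients in $[0,U]$. Let $\HH$ consist of the pairs $(\min\{h,1\},\lambda)$ whose coefficients are multiples of $M^{-2}$ in $[0,U+1]$ and whose $\lambda$ is a multiple of $M^{-2}$ in $[0,1]$. Then $\ln|\HH|\le(m+1)\ln((U+2)M^2)$.

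Given a true certificate in the template, round its coefficients up, and round $\lambda+M^{-2}$ up, capped at one. The result is a valid member of $\HH$, and its bound is larger by at most $(1+2T)/M^2\le R$. Choose the accepted candidate with the least average bound. With probability at least $1-2\delta$, its certified bound is sound and is on average within $O(R)$ of the best that the template offers with full model knowledge. \qed
\end{remark}

\section{Limits of PAC Safety Certification with One-to-Many Samples}
\label{sec:lower}
Subsection~\ref{sub:lower} shows that Theorem~\ref{thm:upper} is optimal. Subsection~\ref{sub:exact} gives an exact answer for one step and a constant threshold.

\subsection{Lower Bounds for Problem~\ref{prob}}
\label{sub:lower}
The lower bound uses two systems whose samples are nearly indistinguishable. The candidate is valid for the first. For the second, the safety statement \eqref{eq:goal} itself is false. The bound therefore also applies to procedures that make no use of barrier functions. The proof is in Appendix~\ref{app:lower}.

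\begin{theorem}[Optimality of the Margin]
\label{thm:lower}
There is an absolute constant $c>0$, and for each $T$ a candidate $(h,0)$, with the following property. If $N\ge\kappa/\alpha$, no procedure for $\HH=\{(h,0)\}$ has margin less than $c\min\{1,R\}$.
\end{theorem}

Since $\Lambda^2T/(ML)\le R\le\Lambda^2\big(\sqrt{T/(ML)}+T/(ML)\big)$, the two theorems determine the horizon.

\begin{corollary}[The Certifiable Horizon]
Fix $0<\varepsilon<c$. There are $c_1,c_2>0$, depending only on $\varepsilon$ and $\Lambda$, such that the following holds under \eqref{eq:N}. If $T\le c_1M\min\{M,\ln N\}$, then margin $\varepsilon$ is attainable for every family $\HH$. If $T\ge c_2M\min\{M,\ln N\}$, then it is unattainable for some single candidate.
\end{corollary}

For $T=1$, the optimal margin has order $\Lambda^2/(\sqrt M L^{3/2})$, capped at one. As $N$ grows it falls to order $\Lambda^2/M^2$, far below the $M^{-1/2}$ accuracy of a sample mean.

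Call a procedure \emph{monotone} if its probability of accepting $(h,\lambda)$ never decreases when a sampled successor is replaced by a point at which $h$ is no larger. The constraints behind Theorem~4 of \cite{wu25} require a sample average of $h$ at each state to stay below a threshold. They define a monotone procedure, whichever concentration inequality is used to fix that threshold in advance.

\begin{theorem}[Monotone Procedures]
\label{thm:monotone}
For the candidate of Theorem~\ref{thm:lower} and every $N$, no monotone procedure has margin less than $\min\{1/16,\ \Lambda T/(32M)\}$.
\end{theorem}
The proof is in Appendix~\ref{app:monotone}. To see much further than $M$ steps, a procedure must sometimes become less willing to accept when the data look safer.

\subsection{The Exact Threshold for One Step}
\label{sub:exact}
Let $p(\x)=V_1(\x)$. Problem~2 of \cite{wu25} asks for a procedure $\mathcal A$ such that every system satisfies
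\begin{equation}
\label{eq:p2}
\PP_{\mathbb S}\big[\,\mathcal A(\mathbb S)\Rightarrow\Px[p(\x)\le\alpha_2]\ge1-\alpha_1\,\big]\ge1-\delta .
\end{equation}
We ask how far below $\alpha_2$ the true risk must lie for acceptance to be guaranteed.

\begin{theorem}[Exact Power of $M$ Disturbances per State]
\label{thm:exact}
Let $\alpha_1\in(0,1)$, $0<q<\alpha_2<1$ and $M\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $N$, there is a procedure satisfying \eqref{eq:p2} that accepts with probability at least $1-\delta$ whenever $p\le q$ on $\X$.
\item[(b)] $\alpha_1Q_M(\alpha_2/q)>1$, that is,
\begin{equation}
\label{eq:threshold}
q<\frac{\alpha_2}{\cosh^2\big(\frac1M\arccosh(\alpha_1^{-1/2})\big)} .
\end{equation}
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:exact}. For $M=1$ the condition is $q<\alpha_1\alpha_2$. The loss from Markov's inequality in \cite{wu25} is therefore unavoidable with one-to-one samples.

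\section{Examples}
\label{sec:ex}
The following examples are analytic. The first two concern Assumption~\ref{as:cov}.

\begin{example}
\label{ex:coverage}
Coverage cannot be dropped. Let $\X=[-1,1]$, let $d$ be uniform on $[-1,1]$, and let $\eta>0$ be small. Take a smooth $\chi:\mathbb R\to[0,1]$ that is one on $[-1,1]$ and zero outside $[-2,2]$. Put
\[
f_0(x,d)=\eta d,\qquad f_1(x,d)=\eta d+2\chi(x/\eta).
\]
The candidate with $h=0$ on $\X$ and $\lambda=0$ is valid for $f_0$. Under $f_1$, every state with $|x|>2\eta$ is surely safe after one step and surely unsafe after two. The two samples can be coupled to agree with probability at least $1-2\eta N$. Without coverage, no procedure has margin below one at $T=2$.
\end{example}

\begin{example}
\label{ex:density}
Bounded transition densities do not lengthen the horizon. Let $N\ge2$ and $T\ge2\cdot10^4\,M\min\{M,\lceil\ln N\rceil\}$. There is a candidate for which no procedure has margin $0.6$, even among systems whose transition densities relative to $\Px$ are at most $4$. Appendix~\ref{app:density} gives the construction.
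\end{example}

\begin{example}
Table~\ref{tab} evaluates \eqref{eq:threshold} at $\alpha_1=\alpha_2=0.05$, the levels used in the experiments of \cite{wu25}. A second disturbance per state raises the certifiable risk more than sevenfold.
\end{example}

\begin{table}[h]
\centering
\caption{Supremum of the certifiable risk $q$ for $\alpha_1=\alpha_2=0.05$ and unlimited $N$.}
\label{tab}
\setlength{\tabcolsep}{3mm}
\begin{tabular}{cccccc}
\toprule
$M$ & 1 & 2 & 3 & 5 & 10\\ \midrule
$q$ & 0.0025 & 0.0183 & 0.0307 & 0.0416 & 0.0477\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Under a coverage condition and for polynomially large $N$, we determined the worst-case margin with which one-step samples certify a $T$-step barrier bound. The resulting horizon has order $M\min\{M,\ln N\}$, whereas monotone procedures stop at order $M$. We did not determine the margin for small $N$, or for an individual candidate. Efficient synthesis with practical constants also remains open.

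\begin{thebibliography}{99}
\bibitem{wu25} Wu, T., Wagner, D., Pan, J., Ong, L., Easwaran, A., Xue, B.: PAC one-step safety certification for black-box discrete-time stochastic systems. arXiv:2512.05549 (2025)
\bibitem{kushner} Kushner, H.J.: Stochastic Stability and Control. Academic Press (1967)
\bibitem{prajna} Prajna, S., Jadbabaie, A., Pappas, G.J.: A framework for worst-case and stochastic safety verification using barrier certificates. IEEE Trans. Autom. Control 52 (2007)
\bibitem{survey} Samari, B., Abate, A., Girard, A., Zamani, M., Nejati, A., Lavaei, A.: Data-driven formal methods for complex dynamical systems: a survey. arXiv:2607.27908 (2026)
\bibitem{salamati} Salamati, A., Lavaei, A., Soudjani, S., Zamani, M.: Data-driven verification and synthesis of stochastic systems via barrier certificates. Automatica 159 (2024)
\bibitem{wu26a} Wu, T., Wagner, D., Ong, C.-H.L., Xue, B.: PAC finite-time safety guarantees for stochastic systems with unknown disturbance distributions. arXiv:2603.01918 (2026)
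\bibitem{wu26b} Wu, T., Ong, C.-H.L., Xue, B.: PAC infinite-time safety guarantees for stochastic systems with unknown probabilistic distributions. arXiv:2611.28676 (2026)
\bibitem{saver} Sivaramakrishnan, V., et al.: SAVER-Tubes: sampling-based verification of black-box systems with stochastic reach tubes. arXiv:2612.31599 (2026)
\bibitem{munos} Munos, R., Szepesv\'ari, C.: Finite-time bounds for fitted value iteration. J. Mach. Learn. Res. 9 (2008)
\bibitem{baird} Baird, L.: Residual algorithms: reinforcement learning with function approximation. In: ICML (1995)
\bibitem{foster} Foster, D.J., Krishnamurthy, A., Simchi-Levi, D., Xu, Y.: Offline reinforcement learning: fundamental barriers for value function approximation. In: COLT (2022)
\bibitem{barber} Barber, R.F.: Is distribution-free inference possible for binary regression? Electron. J. Stat. 14 (2020)
\bibitem{lee} Lee, Y., Barber, R.F., Willett, R.: Distribution-free inference with hierarchical data. arXiv:2306.06342 (2023)
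\bibitem{lepski} Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields 113 (1999)
\bibitem{wuyang} Wu, Y., Yang, P.: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Stat. 47 (2019)
\bibitem{tian} Tian, K., Kong, W., Valiant, G.: Learning populations of parameters. In: NeurIPS (2017)
\bibitem{vinayak} Vinayak, R.K., Kong, W., Valiant, G., Kakade, S.: Maximum likelihood estimation for learning populations of parameters. In: ICML (2019)
\bibitem{azar} Azar, M.G., Munos, R., Kappen, H.J.: Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Mach. Learn. 91 (2013)
\bibitem{betting} Waudby-Smith, I., Ramdas, A.: Estimating means of bounded random variables by betting. J. R. Stat. Soc. B 86 (2024)
\end{thebibliography}

\appendix
\section{Proofs of the Upper Bound}

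\subsection{The Proof of Lemma~\ref{lem:drift}}
\label{app:drift}
\begin{proof}
The claim is trivial if $\lambda T>1$. Otherwise, for $t\le\zeta$ let
\[
z_t=\tfrac12\big(h(\x(t))+\lambda(T-t)\big)\in[0,1].
\]
Its increments are those in \eqref{eq:xi}. The function $\psi(z)=z-\gamma z^2$ is nonnegative and nondecreasing on $[0,1]$, and
\[
\psi(z+\xi)-\psi(z)=(1-2\gamma z)\xi-\gamma\xi^2 .
\]
Since $0\le1-2\gamma z\le1$, the conditional mean of this increment is at most $\mu^+-\gamma s\le\rho+g$. Summing over $t<\zeta$ gives
\[
\EE[\psi(z_\zeta)]\le z_0+\rho T+\EE\Big[\sum_{t<\zeta}g(\x(t))\Big].
\]
If the system leaves $\X$ by time $T$, then $z_\zeta\ge1/2$. Hence $\EE[\psi(z_\zeta)]\ge(\frac12-\frac\gamma4)V_T(\x)$. Multiply by two and use $V_T\le1$. \qed
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:score}}
\label{app:score}
\begin{proof}
Let $A=\EE[\overline Y+4BW]$. The two batches are independent, so $\EE[S_v]=\EE[\Gamma]A$.

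\textbf{Step 1: Large Second Moment.} Suppose that $Ks>4v$. The Chernoff bound for variables in $[0,1]$ gives $\EE[\Gamma]\le e^{-Ks/8}\le e^{-100\ell}$. Thus $|\EE[S_v]|\le5Be^{-100\ell}\le1$. This proves (i) and (ii), and (iii) does not apply.

From now on $Ks\le4v$, so $K\theta^2s\le4\ell$. Put $b=K\theta\mu$.

\textbf{Step 2: Large Drift.} Suppose that $b>43\ell$. The variable $\theta\sum_{j\le K}\xi_j$ has mean $b$ and variance at most $4\ell$. Chebyshev's inequality gives $\PP[W=0]\le4\ell/(3\ell)^2<1/2$. Hence $A\ge-B+2B=B$.

\textbf{Step 3: Small Drift.} Suppose that $b\le43\ell$. We have $\EE[(1+\theta\xi)^2]\le\exp(2\theta\mu^++\theta^2s)$, and each product in $Y$ has at most $K$ factors. By the triangle inequality in $L^2$,
\[
\EE[Y^2]\le36^\ell\exp(2b^++4\ell)\le e^{94\ell}=B .
\]
Since $|Y-\overline Y|\le Y^2/B$, we obtain
\begin{equation}
\label{eq:clip}
|\EE[\overline Y]-Q_\ell(u)|\le1,\qquad u=(1+\theta\mu)^k>0 .
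\end{equation}
Thus $A\ge Q_\ell(u)-1\ge-1$. With Step 2, this proves (i).

\textbf{Step 4: Nonpositive Drift.} If $\mu\le0$, then $u\le1$, and \eqref{eq:clip} gives $\EE[\overline Y]\le2$. Since $5\theta\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$, we have $\EE[e^{5\theta\xi}]\le e^{25\theta^2s}$. Markov's inequality yields $\EE[W]\le e^{-200\ell+100\ell}$. Hence $4B\,\EE[W]\le1$ and $A\le3$, which proves (ii).

\textbf{Step 5: Positive Drift.} Let $\mu>0$ and $Ks\le v$. Markov's inequality gives $\EE[\Gamma]\ge1/2$. If $b>43\ell$, then (iii) follows from Step 2.

Otherwise, put $y=\sqrt{b/(2\ell)}\le5$. Since $k\ge K/(2\ell)$, we have $u\ge1+k\theta\mu\ge1+y^2$. By concavity, $\arcsinh y\ge2y/5$ on $[0,5]$. So \eqref{eq:growth} gives
\[
Q_\ell(u)\ge\tfrac14e^{4\ell y/5}\ge\tfrac14\exp\big(\tfrac12\sqrt{\ell b}\big).
\]
Finally, $\ell b=\mu/\omega(v)$ and $\EE[S_v]\ge(Q_\ell(u)-1)/2$. This proves (iii). \qed
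\end{proof}

\subsection{The Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\begin{proof}
Soundness with margin one is automatic, so the case $R\ge1$ is clear. Let $R<1$. Then $M^2\ge ML>\Lambda^2$, so $M>\Lambda>3$. It follows that $K\ge M/3$ and $\ell\ge L/400$. Put
\[
\rho=64\Lambda^2\omega(v_0),\qquad\gamma=4\rho T,\qquad g=\mu\,1\{\mu>\gamma s+\rho\}.
\]
For a suitable absolute constant $C$,
\[
8\rho T=512\Lambda^2\max\Big\{\frac{\sqrt{200}\,T}{K\ell},\sqrt{\frac{T}{K\ell^3}}\Big\}\le CR .
\]
We show that the procedure has margin $8\rho T$.

\textbf{Step 1: The Size of $B$.} For large enough $C_0$,
\begin{equation}
\label{eq:B}
B\ge80\frac\kappa\alpha M^3,\qquad N\ge200B^2\ln\frac{2|\HH|}{\delta}.
\end{equation}
If $\ell=K$, the first inequality holds because $94K\ge31M\ge\Lambda+\ln80+3\ln M$. Otherwise it follows from $B\ge N^{0.235}$ and \eqref{eq:N}. The second follows from $B^2\le e^{188}N^{0.47}$ and \eqref{eq:N}, whose base is at least $32$.

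\textbf{Step 2: The Mean Score.} Let $F(\x)$ be the mean of $S$ at state $\x$. By Lemma~\ref{lem:score}(ii), $F\le6$ for a valid candidate. We claim that, for every candidate,
\begin{equation}
\label{eq:F}
F(\x)\ge\frac{10\kappa}{\alpha}\,\frac{g(\x)}{\rho}-2 .
\end{equation}
If $g(\x)=0$, this follows from Lemma~\ref{lem:score}(i).

Otherwise, put $y=\mu/\rho>1$, and let $j\ge0$ be least with $Ks\le4^jv_0$. Since $s\le1$, this index occurs in \eqref{eq:proc}. If $j\ge1$, then $s>4^{j-1}v_0/K\ge4^{j-1}/T$, so $\mu>\gamma s>4^j\rho$. Thus $2^j\le\sqrt y$ in all cases, and
\[
\frac{\mu}{\omega(4^jv_0)}=\frac{64\Lambda^2y}{2^j}\ge64\Lambda^2\sqrt y .
\]
Using $y^{1/4}\ge1+\frac14\ln y$ and $\Lambda>3$, we get
\[
\exp\Big(\tfrac12\sqrt{\mu/\omega(4^jv_0)}\Big)\ge e^{4\Lambda}y^{\Lambda}\ge80\frac\kappa\alpha y^{3/2}.
\]
Also $y\le1/\omega(v_0)\le K\ell\le M^2$, so \eqref{eq:B} gives the same lower bound for $B$. Apply Lemma~\ref{lem:score}(iii) at scale $j$, and (i) at the other scales. This gives $F(\x)\ge2^{-j}\cdot10(\kappa/\alpha)y^{3/2}-2$, which implies \eqref{eq:F}.

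\textbf{Step 3: Concentration over States.} We have $|S|\le10B$. By Hoeffding's inequality and \eqref{eq:B}, with probability at least $1-\delta$, the average score of every candidate is within one of $\EE_{\x}[F]$. On this event every valid candidate is accepted. Every accepted candidate has $\EE_{\x}[F]\le8$, so \eqref{eq:F} gives $\EE_{\x}[g]\le\alpha\rho/\kappa$.

\textbf{Step 4: Soundness.} We may assume that $8\rho T\le1$, so $\gamma\le1/2$. Let $G(\x)$ be the conditional expectation in Lemma~\ref{lem:drift}. For an accepted candidate, Assumption~\ref{as:cov} gives
\[
\EE_{\x}[G]\le\kappa T\,\EE_{\x}[g]\le\alpha\rho T .
\]
By Markov's inequality, $G\le\rho T$ on at least a $1-\alpha$ fraction of the states. On those states, Lemma~\ref{lem:drift} gives $V_T\le h+\lambda T+6\rho T$. \qed
\end{proof}

\section{Proofs of the Lower Bounds and the Exact Threshold}

\subsection{Three Lemmas}
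\label{app:lemmas}
We describe systems by their transition kernels, since every kernel has the form $\bm f(\x,d)$ with $d$ uniform on $[0,1]$.

Partition $\X$ into finitely many \emph{blocks} of positive measure. By the isomorphism theorem for nonatomic Borel measures, we may identify each block with $[0,1)$ under a multiple of Lebesgue measure. We consider systems whose transition laws consist of a density on $\X$ and an atom at one fixed unsafe point. That point counts as a further block.

The \emph{ideal sample} of such a system is obtained from $\mathbb S$ by replacing every point by an independent uniform point of the same block. A \emph{shuffle} is a measure-preserving bijection $\sigma$ that maps each block to itself. The corresponding shuffled system is $\sigma(\bm f(\sigma^{-1}\x,\bm d))$. Shuffling preserves Assumption~\ref{as:cov} and bounds on densities. If $h$ is constant on blocks, it also preserves validity and the distribution of $V_T-h$.

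\begin{lemma}
\label{lem:hide}
For every $\eta>0$ there is a random shuffle such that the sample of the shuffled system, averaged over the shuffle, is within $\eta$ of the ideal sample in total variation.
\end{lemma}
\begin{proof}
Cut each block of $\X$ into $Z$ equal intervals. Permute them uniformly at random, and rotate each by an independent uniform amount. The sample of the shuffled system is distributed as the image of the original sample.

The original sample points in $\X$ are almost surely distinct, so they lie in distinct intervals with probability tending to one as $Z\to\infty$. Given any such sample, the images are independent uniform points of their blocks, conditioned to lie in distinct intervals. The probability of that condition also tends to one. \qed
\end{proof}

We use the lemma as follows. Suppose that a procedure accepts every shuffle of $\bm f_0$ with probability at least $3/4$, and every shuffle of $\bm f_1$ with probability at most $1/4$. Letting $\eta\to0$ gives
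\begin{equation}
\label{eq:gap}
\PP[\text{accept the ideal sample of }\bm f_0]-\PP[\text{accept the ideal sample of }\bm f_1]\ge\tfrac12 .
\end{equation}
Each lower bound below contradicts \eqref{eq:gap}.

For a probability measure $\nu$ on $[0,1]$, let $\mathcal B(\nu)$ be the law of $M$ bits obtained by drawing $p\sim\nu$ and then tossing a coin of bias $p$ independently $M$ times.

\begin{lemma}
\label{lem:mix}
Let $N\ge2$, $\ell=\min\{M,\lceil\ln N\rceil\}$, $0<\tau\le q\le1/4$, and
\[
w=\tfrac1{200}\max\big\{\sqrt{q\ell/M},\ \ell/M\big\}.
\]
Suppose that $\tau\le w$ or $\ell=M$. Then there are finitely supported probability measures $\nu_0$ on $[q,1]$ and $\nu_1$ on $[0,1]$ with
\[
\nu_1\{q-\tau\}\ge e^{-2\ell\sqrt{\tau/w}},\qquad \mathrm{TV}(\mathcal B(\nu_0),\mathcal B(\nu_1))\le0.4/N .
\]
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:moments} to $I=[q,q+w]$ and $b=q-\tau$. The first claim follows from \eqref{eq:growth}. If $\ell=M$, then $\mathcal B(\nu_0)=\mathcal B(\nu_1)$.

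Otherwise, let $p_0=q+w\le1/2$ and $\sigma_0^2=p_0(1-p_0)\ge p_0/2$. As a function of the bits $I_1,\dots,I_M$, the density of $\mathcal B(\delta_p)$ with respect to $\mathcal B(\delta_{p_0})$ is
\[
\prod_{j=1}^M\Big(1+\frac{p-p_0}{\sigma_0}\cdot\frac{I_j-p_0}{\sigma_0}\Big).
\]
The products of the variables $(I_j-p_0)/\sigma_0$ over subsets of the indices are orthonormal. Put $D_j=\int(p-p_0)^j\,d(\nu_1-\nu_0)$. Then $D_j=0$ for $j\le\ell$, and $|D_j|\le2(2w)^j$ for all $j$. By the Cauchy--Schwarz inequality,
\[
\mathrm{TV}^2\le\frac14\sum_{j>\ell}\binom Mj\frac{D_j^2}{\sigma_0^{2j}}\le\sum_{j>\ell}\Big(\frac{8eMw^2}{jp_0}\Big)^j .
\]
Both cases in the definition of $w$ give $Mw^2/p_0\le\ell/200$. Since $8e/200<e^{-2}$, the sum is at most $e^{-2\ell}/(e^2-1)\le(0.4/N)^2$. \qed
\end{proof}

Now let $q=1/(4T)$. Partition $\X$ into a \emph{home} block of measure $1/2$ and \emph{layers} $1,\dots,T$ of measure $1/(2T)$ each. Layer $0$ is the unsafe point. Define
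\begin{equation}
\label{eq:h}
h=0\text{ at home},\qquad h=(1-q)^i\text{ on layer }i,\qquad\lambda=0 .
\end{equation}
In the systems below, a home state moves to a uniform home point. A state $\x$ in layer $i\ge1$ \emph{escapes} to a uniform home point with some probability $p(\x)$. Otherwise it moves to layer $i-1$.

\begin{lemma}
\label{lem:layers}
Let $0<\tau\le q$. Let $\nu_0$ on $[q,1]$ and $\nu_1$ on $[0,1]$ be finitely supported probability measures with $\nu_1\{q-\tau\}\ge e^{-\Lambda/4}$. There are systems $\bm f_0,\bm f_1$ of this form such that:
\begin{enumerate}
\item[(i)] in each layer of $\bm f_j$, the escape probability has distribution $\frac12\delta_q+\frac12\nu_j$;
\item[(ii)] both systems satisfy Assumption~\ref{as:cov};
\item[(iii)] the candidate \eqref{eq:h} is valid for $\bm f_0$;
\item[(iv)] for $\bm f_1$, we have $\Px[V_T\ge h+T\tau/4]>\alpha$.
\end{enumerate}
\end{lemma}
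\begin{proof}
Choose $p$ on each layer according to (i). In $\bm f_0$, a state that does not escape moves uniformly to the next layer. Since $p\ge q$, (iii) holds.

In $\bm f_1$, call a state \emph{bad} if $p=q-\tau$. Bad states form a fraction $\beta\in[\frac12e^{-\Lambda/4},\frac12]$ of each layer. Put $\phi=\min\{1/2,\kappa\beta\}\ge\beta$. \emph{Mark} a fraction $\phi$ of each layer, consisting of all bad states and some states with $p=q$. If it does not escape, a marked state in layer $i\ge2$ moves uniformly to the bad states of layer $i-1$. An unmarked state moves uniformly to the unmarked states of that layer.

For (ii), start from $\Px$ and consider the density of $\x(t)$ relative to $\Px$. At home it is constant, and hence at most $2$. On the layers of $\bm f_0$ it is at most one. For $\bm f_1$, induction shows that it is at most one on unmarked states, and that the marked part of each layer has mass at most $\phi/(2T)$. For $t\ge1$ this mass is uniform on the bad states, with density at most $\phi/\beta\le\kappa$. This proves (ii).

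For (iv), note that $\kappa/\alpha\ge32$, so
\[
\frac{\kappa\beta}{4}\ge\frac\alpha8\Big(\frac\kappa\alpha\Big)^{3/4}>\alpha,\qquad\text{and hence}\qquad\frac\phi4>\alpha .
\]
If $T=1$, then $\kappa=2$. The bad states have measure $\beta/2=\kappa\beta/4$ and satisfy $V_1=h+\tau$.

If $T\ge2$, a marked state in layer $i$ satisfies
\[
V_T\ge(1-q)(1-q+\tau)^{i-1}\ge h+\tfrac34(i-1)\tau,
\]
because $(1-q)^i\ge3/4$. For $i>T/2$ we have $i-1\ge T/3$. The marked states in these layers have measure at least $\phi/4$. \qed
\end{proof}

By (ii)--(iv) and $\delta\le1/4$, any procedure with margin less than $T\tau/4$ satisfies \eqref{eq:gap} for these two systems. Their ideal samples are generated in the same way, except for the escape indicators at a sampled layer state. For $\bm f_j$, those indicators have law $\frac12\mathcal B(\delta_q)+\frac12\mathcal B(\nu_j)$.

\subsection{The Proof of Theorem~\ref{thm:lower}}
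\label{app:lower}
\begin{proof}
Use the candidate \eqref{eq:h}. Take $\ell$ and $w$ as in Lemma~\ref{lem:mix}, and put
\[
\tau=\min\Big\{q,\frac{w\Lambda^2}{64\ell^2}\Big\}.
\]
If $\ell<M$, then $\ell\ge\ln N\ge\Lambda$, so $\tau\le w$. Lemma~\ref{lem:mix} therefore applies, and gives $\nu_1\{q-\tau\}\ge e^{-\Lambda/4}$.

The ideal samples of the systems in Lemma~\ref{lem:layers} are within total variation $N\cdot0.4/N<1/2$. So \eqref{eq:gap} is impossible, and every margin is at least
\[
\frac{T\tau}{4}=\min\Big\{\frac1{16},\ \frac{\Lambda^2}{51200}\max\Big\{\sqrt{\frac{T}{4M\ell^3}},\frac{T}{M\ell}\Big\}\Big\}.
\]
Since $\ell\le2L$, this is at least $c\min\{1,R\}$. \qed
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:monotone}}
\label{app:monotone}
\begin{proof}
Let $\tau=\min\{q,\Lambda/(8M)\}$ and
\[
r=\Big(\frac{1-q}{1-q+\tau}\Big)^M\ge e^{-4M\tau/3}\ge e^{-\Lambda/4}.
\]
Apply Lemma~\ref{lem:layers} with $\nu_0=\delta_q$ and $\nu_1=r\delta_{q-\tau}+(1-r)\delta_1$. For every pattern with $i$ escapes,
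\[
r\,(q-\tau)^i(1-q+\tau)^{M-i}\le q^i(1-q)^{M-i}.
\]
Thus $\mathcal B(\nu_1)$ is obtained from $\mathcal B(\nu_0)$ by sometimes replacing the pattern with the one in which every successor escapes.

Consequently, the ideal sample of $\bm f_1$ is obtained from that of $\bm f_0$ by replacing some successors with uniform home points, where $h=0$. A monotone procedure accepts it at least as often, so \eqref{eq:gap} is impossible. Every margin of a monotone procedure is therefore at least $T\tau/4=\min\{1/16,\Lambda T/(32M)\}$. \qed
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
\begin{proof}
\textbf{Step 1: Sufficiency.} Let $I_1,\dots,I_M$ indicate the unsafe successors of a state $\x$, and let $c_i$ be the coefficients of $Q_M$. The statistic $\sum_{i=0}^Mc_iq^{-i}I_1\cdots I_i$ is bounded and has mean $Q_M(p(\x)/q)\ge0$.

If $p\le q$ on $\X$, its overall mean is at most one. If $\Px[p>\alpha_2]>\alpha_1$, its overall mean is at least $\alpha_1Q_M(\alpha_2/q)>1$. Accept when its sample average is below the midpoint of these two values. Hoeffding's inequality gives (a) for large $N$.

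\textbf{Step 2: Necessity.} Suppose that $\alpha_1Q_M(\alpha_2/q)\le1$, and fix $N$. Put $\eta=1/(4N)$. Choose $b\in(\alpha_2,1)$ so close to $\alpha_2$ that
\[
\frac{1-\eta}{Q_M(b/q)}+\eta>\alpha_1 .
\]
Apply Proposition~\ref{prop:moments} with $I=[0,q]$ and $\ell=M$, so that $\mathcal B(\nu_0)=\mathcal B(\nu_1)$.

Use $\X$ as a single block. A state moves to the unsafe point with probability $p(\x)$, and otherwise uniformly to $\X$. Let $p$ have distribution $\nu_0$ for $\bm f_0$, and distribution $(1-\eta)\nu_1+\eta\delta_b$ for $\bm f_1$. Then $p\le q$ for $\bm f_0$, while $\Px[p>\alpha_2]>\alpha_1$ for $\bm f_1$. The same holds for their shuffles. A procedure as in (a) would satisfy \eqref{eq:gap}, but the ideal samples are within total variation $N\eta=1/4$. \qed
\end{proof}

\subsection{The Construction for Example~\ref{ex:density}}
\label{app:density}
Apply Lemma~\ref{lem:mix} with $\tau=q=8/T$. Since $w\ge\ell/(200M)$ and $T\ge2\cdot10^4M\ell$, we have $\tau\le w$ and
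\[
2\ell\sqrt{\tau/w}\le80\sqrt{M\ell/T}<\ln2 .
\]
Hence $\nu_1\{0\}\ge1/2$.

Split $\X$ into a home block and an \emph{active} block of equal measure. Put $h=0$ at home, $h=1/4$ on the active block, and $\lambda=0$. Home states move uniformly within home. An active state escapes to a uniform home point with probability $p(\x)$, where $p$ has distribution $\nu_j$ in system $\bm f_j$. If it does not escape, it becomes unsafe with probability $q/4$, and otherwise stays active. Its new active position is uniform on the block in $\bm f_0$, and uniform on $\{p=0\}$ in $\bm f_1$. All densities are at most $4$.

The candidate is valid for $\bm f_0$, since $(1-p)(q/4+1/4)\le(1-q^2)/4$. In $\bm f_1$, the set $\{p=0\}$ has measure at least $1/4$, and on it
\[
V_T=1-(1-2/T)^T\ge1-e^{-2}>h+0.6 .
\]
A procedure with margin $0.6$ would satisfy \eqref{eq:gap}, but the ideal samples are within total variation $0.4$. \qed

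\end{document}
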